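# Statistical Queries Match Samples in Every Symmetric Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** A statistical query algorithm sees a distribution only through approximate expectations. Estimating a mean vector is the basic step by which gradient methods run in this model. This work asks when queries with the accuracy of $n$ samples estimate a mean as well as $n$ actual samples do.

For every symmetric norm on $\mathbb R^d$, every $n$ and every fixed $\delta>0$, we prove that $O(d^{1+\delta})$ nonadaptive queries of tolerance $n^{-1/2}$ attain the minimax error of $n$ samples, up to a constant factor. Earlier bounds lost logarithmic factors in the dimension, even for $\ell_q$. For general symmetric norms, they covered only the rate given by the type-2 constant.

We also determine the exact price of dropping permutation invariance. For every unconditional norm, the variance-sensitive oracle $\mathrm{VSTAT}(O(n\log n))$ matches $n$ samples. With polynomially many queries, the factor $\log n$ is necessary.

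## I. Introduction

Many learning algorithms use their data only to estimate expectations. The statistical query (SQ) model [1] formalizes this kind of access, and algorithms written in it carry over to noisy, private and distributed settings.

One expectation can be estimated to accuracy about $n^{-1/2}$ from $n$ samples, so an oracle of that tolerance is the natural counterpart of a sample of size $n$. For vectors, the comparison is less clear. Sampling errors are random and partly cancel, whereas the oracle may align its errors in the worst direction for the norm at hand.

Feldman, Guzmán and Vempala [3] matched the sample bounds for $\ell_q$ norms up to powers of $\log d$, and asked whether the sample bounds for general smooth norms have an SQ counterpart. Li, Nikolov, Razenshteyn and Waingarten [4] showed that the answer is negative for Schatten norms. For symmetric norms, they recovered the type-2 sample bound up to polylogarithmic factors.

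This leaves the following question: *for norms defined through the sizes of the coordinates, do statistical queries lose anything against samples?* The contributions of this work are:

1. A proof that, in every symmetric norm and at every accuracy, the loss is at most a constant factor (Theorem 1).
2. The removal of the logarithmic factors from the tolerances of [3], [4], with a consequence for stochastic convex optimization (Corollaries 1 and 2).
3. An algorithm for every unconditional norm that matches $n$ samples using $\mathrm{VSTAT}(O(n\log n))$, in any dimension (Theorem 2).
4. A proof that this factor $\log n$ is necessary, and that the fixed-tolerance oracle can lose a polynomial factor on unconditional norms (Theorem 3).

## II. Background and Related Work

### A. Statistical query oracles

Let $P$ be an unknown distribution. Given a function $\phi$ with values in $[-1,1]$, the oracle $\mathrm{STAT}(\tau)$ returns any number within $\tau$ of $\mathbb E_P\phi$ [1]. Given $\phi$ with values in $[0,1]$ and mean $p$, the oracle $\mathrm{VSTAT}(n)$ returns any number within
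$$\max\left\{1/n,\ \sqrt{p(1-p)/n}\right\}$$
of $p$ [2]. The quantity $1/\tau^2$, respectively $n$, is called the *estimation complexity*. For $n\ge4$, $\mathrm{VSTAT}(n)$ is at least as strong as $\mathrm{STAT}(n^{-1/2})$.

### B. Mean estimation in normed spaces

Write $q'=q/(q-1)$. For error $\varepsilon$ in $\ell_q$, the estimation complexity obtained in [3] is $O(\varepsilon^{-2})$ for $q\in\{2,\infty\}$ and $O(\varepsilon^{-2}\log^2d)$ for $2<q<\infty$. For fixed $1<q<2$, it is of order
$$\min\left\{d^{2/q-1}\varepsilon^{-2},\ (\varepsilon^{-1}\log d)^{q'}\right\}.$$

The closest earlier result is [4]. For a symmetric norm with type-2 constant $T_2$, it uses tolerance $\varepsilon/T_2$, divided by factors polylogarithmic in $d/\varepsilon$. At a given accuracy, $T_2^2/\varepsilon^2$ can exceed the sample complexity by a power of $d$, as it does for $\ell_q$ with $1<q<2$.

Both works split a vector into pieces whose entries have comparable size, estimate the pieces separately, and add the errors. They use nearly linearly many queries.

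For scalars, Feldman [5] showed that VSTAT can give an error that scales with the standard deviation, up to logarithmic factors. Section VI uses an estimate of this kind that also accounts for rare events.

### C. Techniques used from earlier work

Bounded-coefficient (Kashin) representations were applied to SQ estimation in [3]. Our truncation argument follows Lyubarskii and Vershynin [6]. Enumerating rounded, sorted dual vectors is an idea of Andoni et al. [9]. Hitting sets for product sets are studied in [10]. Grouping scales until a monotone quantity doubles is standard in interpolation theory [11].

The lower bound uses the harmonic unit vector and its partial-sum estimate from Zadeh and Constantinides [12], who credit the construction to DeVore [13]. It also uses the usual reference-distribution argument for SQ lower bounds [2].

## III. Definitions

Fix a norm $\|\cdot\|$ on $\mathbb R^d$, with unit ball $B$ and dual norm $\|\cdot\|_*$. Absolute values, squares and square roots of vectors are taken coordinatewise. Logarithms are natural unless a base is shown.

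**Definition 1 (Unconditional and symmetric norms).** A norm is *unconditional* if it is invariant under sign changes of the coordinates. It is *symmetric* if it is also invariant under permutations of the coordinates.

An unconditional norm is monotone: $|x|\le|y|$ implies $\|x\|\le\|y\|$.

**Definition 2 (SQ mean estimation).** An algorithm *achieves error* $\varepsilon$ if, for every distribution $P$ on $B$ and every valid oracle, its output $\hat\mu$ satisfies $\|\hat\mu-\mathbb E_Px\|\le\varepsilon$ with probability at least $2/3$.

The algorithms below are deterministic and always succeed.

**Definition 3 (Sample benchmarks).** Let
$$M_n:=\inf_{\hat\mu}\sup_P\ \mathbb E\|\hat\mu(x_1,\dots,x_n)-\mathbb E_Px\|$$
be the minimax error from $n$ independent samples of a distribution on $B$. With independent uniform signs $\epsilon_t$, define
$$R_n:=\sup_{x_1,\dots,x_n\in B}\frac1n\,\mathbb E\Big\|\sum_t\epsilon_tx_t\Big\|,\qquad S_n:=\sup_{x_1,\dots,x_n\in B}\frac1n\Big\|\Big(\sum_tx_t^2\Big)^{1/2}\Big\|.$$

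**Lemma 1 (Standard comparison of benchmarks).** Every norm satisfies $R_n/4\le M_n\le2R_n$. Every unconditional norm satisfies
$$n^{-1/2}\le S_n\le\sqrt2\,R_n\le4\sqrt2\,M_n.$$

*Proof.* See Appendix A.

It therefore suffices to achieve error $O(S_n)$.

## IV. Bounded representations and joint queries

This section builds the two tools used for symmetric norms. Here and in Section V, fix $\delta>0$, take $d=2^m-1$ with $m\ge2$, and put
$$g:=\lceil10/\delta\rceil,\qquad\Lambda:=\lceil m/g\rceil.$$
The notation $\lesssim$ hides constants that depend only on $\delta$.

The first tool represents a vector by bounded numbers, in a way suited to vectors with about $r$ nonzero entries. For $r\ge1$, let
$$|u|_r:=\max\{\|u\|_\infty,\ \|u\|_2/\sqrt r\}.$$

**Lemma 2 (Bounded representation).** For each $r\ge1$, there are a probability space $(\Omega^r,\nu^r)$ with $O(d\log d)$ points, vectors $w^r_\omega\in\mathbb R^d$, and Borel functions $\xi^r_\omega:\mathbb R^d\to\mathbb R$ such that, for all $u,y\in\mathbb R^d$,
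$$u=\mathbb E_\omega[\xi^r_\omega(u)\,w^r_\omega],\qquad|\xi^r_\omega(u)|\le2|u|_r,$$
$$\mathbb E_\omega|\langle w^r_\omega,y\rangle|\le2\|y\|_1,\qquad\mathbb E_\omega\langle w^r_\omega,y\rangle^2\le8r\|y\|_2^2.$$

*Proof.* See Appendix B.

The second tool lets $O(\log d)$ estimation problems share one tolerance. Its cost is measured by the Kullback–Leibler divergence $\mathrm{KL}$.

**Lemma 3 (Joint queries).** Let $(\Omega_t,\nu_t)$, $1\le t\le T\le2m$, be finite probability spaces with full support, and put $N:=\sum_t|\Omega_t|$. Let the functions $f_{t,\omega}:B\to\mathbb R$ satisfy
$$\sum_t\max_{\omega\in\Omega_t}|f_{t,\omega}(x)|\le1\qquad(x\in B).$$
There is a set of $O(N(2e)^\Lambda)$ queries $B\to[-1,1]$, each a signed sum of these functions, with the following property. If a linear functional $\Delta$ satisfies $|\Delta\phi|\le2\tau$ for every query $\phi$, then, for all probability measures $\pi_t$ on $\Omega_t$,
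$$\sum_t\mathbb E_{\omega\sim\pi_t}|\Delta f_{t,\omega}|\lesssim\tau\Big(1+\frac1m\sum_t\mathrm{KL}(\pi_t\|\nu_t)\Big).$$

*Proof.* See Appendix B.

Separate queries would give the bound $2\tau T$. Lemma 3 gives $O(\tau)$ whenever the total divergence is $O(\log d)$. The next section arranges this for every dual vector.

## V. Symmetric norms

Let the norm be symmetric and scaled so that $\|e_1\|=1$. Take $n=2^W$ with $W\ge1$. The proof of Theorem 1 removes these restrictions on $d$ and $n$. Block indices $l,k$ range over $\{0,\dots,m-1\}$.

**Definition 4 (Rank blocks).** Sort the coordinates of $x$ by decreasing modulus, breaking ties by index, and write $x_1^*\ge\dots\ge x_d^*$ for the moduli. Let $x^{[l]}$ keep the coordinates of ranks $2^l,\dots,2^{l+1}-1$ and set the others to zero. Put
$$a_l(x):=x^*_{2^l},\qquad x^{[G]}:=\sum_{l\in G}x^{[l]}.$$
For a sequence $c=(c_l)$, let $\operatorname{st}(c)\in\mathbb R^d$ have the value $c_l$ in positions $2^l,\dots,2^{l+1}-1$.

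**Definition 5 (Profiles).** A *profile* is a nonincreasing sequence $b=(b_k)$ such that:

- its values lie in $\{1,2^{-g},\dots,2^{-g\Lambda}\}$;
- $b_k$ depends only on $\lfloor k/g\rfloor$;
- $\|\operatorname{st}(b)\|_*\le4^g+1$.

For $x\in B$ and a profile $b$, define
$$X(G):=\Big(\sum_{l\in G}2^la_l(x)^2\Big)^{1/2},\qquad Y(K):=\Big(\sum_{k\in K}2^kb_k^2\Big)^{1/2}.$$

**Lemma 4 (Few profiles suffice).** There are at most $4^\Lambda$ profiles. Whenever $\|y\|_*\le1$, some profile satisfies $a_k(y)\le b_k$ for all $k$. Moreover, every $x\in B$ has $\|\operatorname{st}(a(x))\|\le2$, so every profile satisfies
$$\sum_l2^la_l(x)b_l\le2(4^g+1).\tag{1}$$

*Proof.* See Appendix C.

Call $\{(l,k):l\le k\le l+W\}$ the *band*. For these pairs, $n$ rearranged copies of a block of size $2^l$ can be spread over a block of size $2^k$. This links the band to $S_n$.

**Lemma 5 (Covering the band).** For every profile, there are at most $2m$ pairwise disjoint, nonempty rectangles $G_j\times K_j$ whose union contains the band, such that every $x\in B$ satisfies
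$$\sum_jX(G_j)Y(K_j)\lesssim\sqrt n\,S_n.\tag{2}$$
In addition, every $x\in B$ satisfies
$$\sum_{l<m-W}2^la_l(x)b_{l+W}\lesssim S_n.\tag{3}$$

*Proof.* See Appendix C.

The rectangles depend on the profile but not on $x$, so they can be built into the queries.

**Theorem 1 (Queries match samples).** For every $\delta>0$, there is a constant $C_\delta$ with the following property. For every $d,n\ge1$ and every symmetric norm on $\mathbb R^d$, a deterministic algorithm makes at most $C_\delta d^{1+\delta}$ nonadaptive queries to $\mathrm{STAT}(n^{-1/2})$ and achieves error
$$C_\delta S_n\le4\sqrt2\,C_\delta M_n.$$

*Proof.* The cases $d=1$ and $n=1$ are immediate. Since $nS_n$ is nondecreasing, rounding $n$ down to a power of two at most doubles $S_n$.

Choose $m$ with $d\le2^m-1<2d$, and extend the norm to dimension $2^m-1$ by applying it to the $d$ largest coordinates. The extension is symmetric. Splitting the coordinates into two sets of size at most $d$ shows that it at most doubles $S_n$. After rescaling, we may therefore use the conventions above. Put $\tau:=n^{-1/2}$.

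For each profile, we construct two sets of queries. The algorithm asks all of them. It then selects any distribution $P'$ on $B$ whose expectations are within $\tau$ of the answers, and outputs the mean of $P'$. Such a distribution exists, because $P$ is one.

The functional $\Delta:=\mathbb E_P-\mathbb E_{P'}$ has modulus at most $2\tau$ on each query. Fix $y$ with $\|y\|_*\le1$, and take a profile $b$ dominating it as in Lemma 4. It suffices to prove
$$\langle\Delta x,y\rangle=\sum_{l,k}\langle\Delta x^{[l]},y^{[k]}\rangle\lesssim S_n.$$
We split the pairs $(l,k)$ into three classes. The queries for each class depend on $b$ but not otherwise on $y$.

*Pairs in the rectangles.* Let $\Gamma\lesssim\sqrt nS_n$ be the bound in (2). Apply Lemma 3 with one copy of $(\Omega^1,\nu^1)$ for each rectangle, and with
$$f_{j,\omega}(x):=\frac{Y(K_j)}{2\Gamma}\,\xi^1_\omega(x^{[G_j]}).$$
Its hypothesis holds because $|x^{[G_j]}|_1=\|x^{[G_j]}\|_2\le X(G_j)$.

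Set $\zeta_j(\omega):=|\langle w^1_\omega,y^{[K_j]}\rangle|/Y(K_j)$. Lemma 2 gives $\mathbb E\zeta_j^2\le8$. Let $\pi_j$ have density
$$\chi_j:=\frac{1+\zeta_j}{1+\mathbb E\zeta_j}$$
with respect to $\nu^1$. Then $\zeta_j\le4\chi_j$, and Jensen's inequality gives $\mathrm{KL}(\pi_j\|\nu^1)\le\log\mathbb E\chi_j^2\le\log18$. There are at most $2m$ rectangles, so Lemmas 2 and 3 yield
$$\sum_j\langle\Delta x^{[G_j]},y^{[K_j]}\rangle\le8\Gamma\sum_j\mathbb E_{\pi_j}|\Delta f_{j,\omega}|\lesssim\Gamma\tau\lesssim S_n.$$

*Uncovered pairs with $k>l+W$.* These need no queries. By (3), their total contribution is at most
$$\sum_{l<m-W}b_{l+W}\|\Delta x^{[l]}\|_1\le2\sup_{x\in B}\sum_{l<m-W}2^la_l(x)b_{l+W}\lesssim S_n.$$

*Uncovered pairs with $k<l$.* Let $\mathcal D$ be this set of pairs. Define
$$\beta_l:=\sum_{k\le l}2^kb_k,\qquad L_t:=\{l:2^t\le\beta_l<2^{t+1}\}.$$
Let $t$ range over the at most $m$ integers for which $L_t$ is nonempty. Put $\lambda_t:=\min L_t$, $\rho_t:=\max L_t$ and $r_t:=2^{\rho_t+1}$. For $k\le\rho_t$, define
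$$u_{t,k}(x):=\sum_{l\in L_t:\,(l,k)\in\mathcal D}x^{[l]}.$$
This vector has fewer than $r_t$ nonzero entries, so $|u_{t,k}(x)|_{r_t}\le a_{\lambda_t}(x)$.

For $0\le h<a_0(x)$, let $l(h)$ be the largest $l$ with $a_l(x)>h$. If $a_{\lambda_t}(x)>h$, then $2^t\le\beta_{l(h)}$. These distinct powers of two sum to at most $2\beta_{l(h)}$. Integrating over $h$, and using $\beta_{\rho_t}<2^{t+1}$ and (1), gives
$$\sum_t\beta_{\rho_t}a_{\lambda_t}(x)\le4\int_0^{a_0(x)}\beta_{l(h)}\,dh=4\sum_k2^kb_ka_k(x)\le\Gamma',$$
where $\Gamma':=8(4^g+1)$.

We may therefore apply Lemma 3 to
$$\Omega_t:=\{0,\dots,\rho_t\}\times\Omega^{r_t},\qquad\nu_t(k,\omega):=\frac{2^k}{r_t-1}\,\nu^{r_t}(\omega),$$
$$f_{t,(k,\omega)}(x):=\frac{\beta_{\rho_t}}{2\Gamma'}\,\xi^{r_t}_\omega(u_{t,k}(x)).$$

Set $\zeta_{t,k}(\omega):=|\langle w^{r_t}_\omega,y^{[k]}\rangle|/(2^kb_k)$. Lemma 2 gives $\mathbb E\zeta_{t,k}\le2$ and $\mathbb E\zeta_{t,k}^2\le8r_t2^{-k}$. Hence the density $\chi_{t,k}:=(1+\zeta_{t,k})/(1+\mathbb E\zeta_{t,k})$ satisfies
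$$\zeta_{t,k}\le4\chi_{t,k},\qquad\mathbb E\chi_{t,k}^2\le18r_t2^{-k}.$$
Define the probability measure
$$\pi_t(k,\omega):=\frac{2^kb_k}{\beta_{\rho_t}}\,\chi_{t,k}(\omega)\,\nu^{r_t}(\omega).$$
By Lemma 2, the contribution of $\mathcal D$ is
$$\sum_t\sum_{k\le\rho_t}\langle\Delta u_{t,k},y^{[k]}\rangle\le8\Gamma'\sum_t\mathbb E_{\pi_t}|\Delta f_{t,(k,\omega)}|.\tag{4}$$

It remains to bound the total divergence. The chain rule and Jensen's inequality give
$$
\begin{aligned}
\mathrm{KL}(\pi_t\|\nu_t)&\le\mathbb E_{\pi_t}\big[\log(r_t2^{-k})+\log(18r_t2^{-k})\big]\\
&\le5\,\mathbb E_{\pi_t}[\rho_t+1-k]=5\sum_{l\le\rho_t}\frac{\beta_l}{\beta_{\rho_t}}.
\end{aligned}
$$
The last equality holds because $\pi_t(k\le l)=\beta_l/\beta_{\rho_t}$.

An index $l\in L_s$ appears only for $t\ge s$, and then $\beta_l/\beta_{\rho_t}\le2^{s+1-t}$. These ratios sum to at most $4$ for each $l$, so
$$\sum_t\mathrm{KL}(\pi_t\|\nu_t)\le20m.$$
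By Lemmas 3 and 1, the right side of (4) is $\lesssim\tau\le S_n$. This proves the error bound.

Each application of Lemma 3 has $N=O(dm^3)$. The total number of queries is therefore $O(dm^3(8e)^\Lambda)$. Since $(8e)^\Lambda\le32\cdot2^{\delta m/2}$, this is $O_\delta(d^{1+\delta})$. ∎

**Remark 1 (Decoding by linear programming).** Once the queries are fixed, it is not necessary to search for $P'$. Introduce a variable $\mu_l$ for each $\mathbb Ex^{[l]}$ and a variable for each $\mathbb Ef$. Impose the oracle answers up to $\tau$, the linear identities from Lemma 2, and the bound of (3) on $\sum_lb_{l+W}\|\mu_l\|_1$ for each profile. The true expectations are feasible. The proof uses only these constraints, so $\sum_l\mu_l$ has the stated accuracy at every feasible point.

For $1<p\le2$, the type-$p$ constant $T_p$ is the least $T$ such that $\mathbb E\|\sum_t\epsilon_tx_t\|^p\le T^p\sum_t\|x_t\|^p$ for all finite sequences.

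**Corollary 1 (Tolerances without logarithms).** For $0<\varepsilon\le1$, error $\varepsilon$ is achievable with $O_\delta(d^{1+\delta})$ queries to $\mathrm{STAT}(\tau)$ in each of the following cases, where $c>0$ depends only on $\delta$:

1. for every symmetric norm, with $\tau=(c\varepsilon/T_p)^{p'/2}$, and in particular with $\tau=c\varepsilon/T_2$;
2. for $\ell_q$, $2\le q\le\infty$, with $\tau=c\varepsilon$;
3. for $\ell_q$, $1<q<2$, with $\tau=\max\{(c\varepsilon)^{q'/2},\ c\varepsilon d^{1/2-1/q}\}$.

*Proof.* The first case follows from $R_n\le T_pn^{-1/p'}$. For $q\ge2$, the triangle inequality in $\ell_{q/2}$ gives $S_n\le n^{-1/2}$. For $q<2$, subadditivity of $z\mapsto z^{q/2}$ gives $S_n\le n^{-1/q'}$, and comparison with $\ell_2$ gives $S_n\le d^{1/q-1/2}n^{-1/2}$. Apply Theorem 1. ∎

For fixed $q>2$, the second case can also be deduced by duality from the Johnson–Schechtman embedding of $\ell_{q'}^d$ into $\ell_1^{O(d)}$ [14].

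**Corollary 2 (Stochastic convex optimization).** Let the norm be symmetric. Suppose that each $f(\cdot,z)$ is convex on the dual unit ball and has a measurable choice of subgradients in $B$. Then $(dn)^{O(1)}$ queries to $\mathrm{STAT}(n^{-1/2})$ minimize $\mathbb E_zf(\cdot,z)$ over that ball to within $O(M_n)$.

*Proof.* Scale so that $\|e_1\|=1$. Both unit balls then lie in $[-1,1]^d$. Run $N=d^2n$ steps of projected online gradient descent, estimating each mean subgradient by Theorem 1 with $\delta=1$. The average regret against the estimated gradients is $O(d/\sqrt N)=O(n^{-1/2})$ [15]. Replacing the estimates by the true subgradients adds $O(S_n)$. By convexity and Lemma 1, the average iterate has excess value $O(M_n)$. ∎

## VI. An upper bound for unconditional norms

Without permutation invariance, rank blocks are no longer useful. Instead, we estimate each coordinate about as accurately as $n$ samples would, and then use monotonicity.

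**Lemma 6 (Scalar estimate).** Let $Z\ge0$ be bounded, with tail $G(t):=\Pr(Z>t)$ and independent copies $Z_1,\dots,Z_n$. For $n'\ge n(1+\log n)$, put $\psi(p):=\min\{p,\sqrt{p/n'}\}$. Then
$$\int_0^\infty\psi(G(t))\,dt\le\frac3n\,\mathbb E\Big(\sum_{j=1}^nZ_j^2\Big)^{1/2}.$$

*Proof.* See Appendix D.

**Theorem 2 (One logarithm suffices).** For every unconditional norm and every $n$, put $n':=\lceil n(1+\log n)\rceil$. Then $O(d\log(2d))$ nonadaptive queries to $\mathrm{VSTAT}(n')$ achieve error $42S_n=O(M_n)$.

*Proof.* Rescale the coordinates so that $\|e_i\|=1$. Then $\|z\|_\infty\le\|z\|\le\|z\|_1$. With $J:=\lceil\log_2d\rceil$, each $t\in[0,1]$ splits into layers:
$$t=\min\{t,2^{-J}\}+\sum_{j=1}^J\min\{(t-2^{-j})_+,\,2^{-j}\}.$$
Apply this to the positive and negative parts of each coordinate. Query each layer divided by its width. Replace every answer that is at most $2/n'$ by zero, and recombine.

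A query with mean $p$ now has error at most $3\psi(p)$. If $p\le1/n'$, its answer is discarded and the error is $p$. If $p>1/n'$, a retained answer has error at most $\sqrt{p/n'}$, while a discarded answer implies $p\le2/n'+\sqrt{p/n'}\le3\sqrt{p/n'}$.

Let $G_i$ be the tail of $|x_i|$. The query for layer $j$ has mean at most $G_i(2^{-j})$, and
$$2^{-j}\psi(G_i(2^{-j}))\le2\int_{2^{-j-1}}^{2^{-j}}\psi(G_i(t))\,dt.$$
The error in coordinate $i$ is thus at most $12\int_0^\infty\psi(G_i(t))\,dt+6/(d\sqrt n)$.

Let $V:=(\sum_{t\le n}x_t^2)^{1/2}$, where $x_1,\dots,x_n$ are independent samples from $P$. Lemma 6, monotonicity and convexity bound the norm of the error by
$$\frac{36}n\|\mathbb EV\|+\frac6{\sqrt n}\le42S_n.\qquad∎$$

The overhead in Theorem 2 does not depend on the dimension. The next section shows that it cannot be reduced.

## VII. Separation between symmetric and unconditional norms

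The hard instances hide one informative coordinate in each row of an array. The row amplitudes follow a harmonic vector, whose energy is spread over logarithmically many scales.

**Definition 6 (Hidden-graph norms).** Fix integers $\alpha\ge1$ and $n\ge16$. Put $s:=\lfloor\sqrt n\rfloor$ and $k:=3\alpha$. Choose a power of two $N\in[s^6,2s^6)$, and identify $[s]$ with a subset of the field $\mathbb F_N$. Index the $d=sN$ coordinates by $[s]\times\mathbb F_N$.

For a polynomial $h$ over $\mathbb F_N$ of degree less than $k$, write $x_h:=(x_{j,h(j)})_{j\in[s]}$. Given a nonnegative Euclidean unit vector $u\in\mathbb R^s$, define
$$\|x\|_{(u)}:=\max_h\max\left\{\|x_h\|_2,\ \frac{\|x_h\|_1}{\|u\|_1}\right\}.$$

Every coordinate lies on the graph of some $h$, so this is an unconditional norm.

**Lemma 7 (Sample error).** For this norm,
$$M_n\le\frac2{\sqrt n}\left(\frac{\sqrt s}{\|u\|_1}+\sqrt{2k\log N}\right).$$

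*Proof.* See Appendix E.

**Theorem 3 (The logarithm is necessary).** For every integer $\alpha\ge1$, there is $c_\alpha>0$ such that the following holds for all $n\ge16$. Consider adaptive, randomized algorithms that make at most $d^\alpha$ queries, where $d=O(n^{7/2})$ is as in Definition 6.

1. Let $H_s:=\sum_{j\le s}1/j$ and $u_j:=(jH_s)^{-1/2}$. For every $n'\ge n$, no such algorithm using $\mathrm{VSTAT}(n')$ achieves error
$$c_\alpha\sqrt{\frac{n\log n}{n'}}\;M_n$$
in $\|\cdot\|_{(u)}$.
2. Let $u:=e_1$. No such algorithm using $\mathrm{STAT}(n^{-1/2})$ achieves error $c_\alpha n^{1/4}M_n$ in $\|\cdot\|_{(u)}$.

*Proof.* See Appendix E.

By the first part, error $O(M_n)$ with polynomially many queries requires $n'=\Omega(n\log n)$. The second part shows that the variance sensitivity of the oracle is essential in Theorem 2.

## VIII. Summary of theoretical results

The table gives the estimation complexity needed for error $O(M_n)$ with polynomially many queries, in the worst case over each class.

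| Class of norms | Oracle | Estimation complexity |
|---|---|---|
| Symmetric | STAT or VSTAT | $O(n)$ |
| Unconditional | VSTAT | $\Theta(n\log n)$ |

For symmetric norms, sorting leaves few dual profiles and only $O(\log d)$ scales. Joint queries control all these scales for the price of one. For unconditional norms, coordinatewise estimation has the best possible worst-case order.

## IX. Conclusion

Statistical queries estimate means as accurately as samples in every symmetric norm, up to a constant factor and at every accuracy. This closes the logarithmic gaps between the upper bounds of [3], [4] and the sample bounds. When only sign invariance is kept, the worst-case price is exactly one logarithm of the sample size.

Theorem 1 uses $O_\delta(d^{1+\delta})$ queries, slightly more than the earlier algorithms, and its constant grows as $\delta\to0$. Whether $d\operatorname{polylog}d$ queries suffice with a universal constant remains open.

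## Appendix A. Sample benchmarks

**Proof of Lemma 1.** Symmetrization of the empirical mean gives $M_n\le2R_n$.

For the converse, fix $x_1,\dots,x_n\in B$ and draw hidden uniform signs $\epsilon_t$. Let $P$ choose each index $t$ with probability $1/(2n)$ and return $\epsilon_tx_t$. With the remaining probability, it returns zero. Reveal the sampled indices and their signs to the estimator, which can only help it.

The set $U$ of unseen indices is independent of the signs, and contains each index with probability $(1-1/(2n))^n\ge1/2$. Given the data, the mean is a known vector plus the symmetric random vector
$$Z:=\frac1{2n}\sum_{t\in U}\epsilon_tx_t.$$
Symmetry gives $\mathbb E\|Z-c\|\ge\mathbb E\|Z\|$ for every fixed $c$. By Jensen's inequality over $U$, the average error is therefore at least $\mathbb E\|\sum_t\epsilon_tx_t\|/(4n)$. Thus $M_n\ge R_n/4$.

For an unconditional norm, convexity and Khintchine's inequality give
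$$\mathbb E\Big\|\sum_t\epsilon_tx_t\Big\|\ge\Big\|\,\mathbb E\Big|\sum_t\epsilon_tx_t\Big|\,\Big\|\ge\frac1{\sqrt2}\Big\|\Big(\sum_tx_t^2\Big)^{1/2}\Big\|.$$
Finally, taking all $x_t$ equal to one unit vector gives $S_n\ge n^{-1/2}$. ∎

## Appendix B. Bounded representations and joint queries

We use two classical results.

**Fact B1 (Talagrand [7]).** For $d\ge2$, every $d$-dimensional subspace of $L_1$ embeds linearly, with distortion at most $2$, into $\ell_1^D$ for some $D=O(d\log d)$.

**Fact B2 (Little Grothendieck theorem, dual form; see [8]).** Suppose that nonzero vectors $z_1,\dots,z_D$ satisfy $\sum_\omega|\langle z_\omega,y\rangle|\le A\|y\|_2$ for all $y$. Then there is a positive probability vector $\nu$ such that, for all $y$,
$$\sum_\omega\frac{\langle z_\omega,y\rangle^2}{\nu_\omega}\le\frac\pi2A^2\|y\|_2^2.$$

**Proof of Lemma 2.** Let $v$ have independent symmetric entries in $\{0,\pm1\}$, each nonzero with probability $1/r$. Define
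$$F(y):=r\,\mathbb E|\langle v,y\rangle|\le\min\{\|y\|_1,\ \sqrt r\|y\|_2\}.$$
We first show that the dual norm of $|\cdot|_r$ satisfies $|y|_r^*\le2F(y)$.

Let $|u|_r\le1$ and $Z:=\langle v,u\rangle$. Direct expansion gives
$$r\,\mathbb E[Zv]=u,\qquad\mathbb EZ^4\le4,\qquad\mathbb E[Z^2\mid v_i\ne0]\le2.$$
Let $\bar Z$ be $Z$ clipped to $[-1,1]$, so that $|Z-\bar Z|\le Z^2/4$. Put $u':=r\,\mathbb E[(Z-\bar Z)v]$. The variables $\sqrt r\,v_i$ are orthonormal, so Bessel's inequality gives $\|u'\|_2\le\sqrt r/2$. Also,
$$|u'_i|\le\mathbb E[Z^2/4\mid v_i\ne0]\le1/2.$$
Thus $|u'|_r\le1/2$, and
$$\langle u,y\rangle=r\,\mathbb E[\bar Z\langle v,y\rangle]+\langle u',y\rangle\le F(y)+\tfrac12|y|_r^*.$$
Taking the supremum over $u$ proves the claim.

By Fact B1, there are $O(d\log d)$ nonzero vectors $z_\omega$ with
$$F(y)\le\sum_\omega|\langle z_\omega,y\rangle|\le2F(y).$$
The convex set $\{\sum_\omega\xi_\omega z_\omega:|\xi_\omega|\le2\}$ has support function at least $|y|_r^*$, so it contains the unit ball of $|\cdot|_r$. Hence every $u$ can be written as $\sum_\omega\xi^r_\omega(u)z_\omega$ with $|\xi^r_\omega(u)|\le2|u|_r$. Choosing the feasible coefficients of least Euclidean norm makes them Borel.

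Take $\nu^r$ from Fact B2 with $A=2\sqrt r$, and put $w^r_\omega:=z_\omega/\nu^r(\omega)$. All four properties follow, since $2\pi\le8$. ∎

**Proof of Lemma 3.** Split $\{1,\dots,T\}$ into at most $2g$ chunks of size at most $\Lambda$. For a chunk $J$, put $N_J:=\sum_{t\in J}|\Omega_t|$, and draw $\lceil N_Je^\Lambda\rceil$ independent tuples from $\bigotimes_{t\in J}\nu_t$.

A product set of measure at least $e^{-\Lambda}$ is missed with probability at most $e^{-N_J}$. There are at most $2^{N_J}$ product sets. We can therefore fix a list of tuples that meets every product set of measure at least $e^{-\Lambda}$.

The queries are the individual functions $f_{t,\omega}$, together with all signed sums $\sum_{t\in J}\pm f_{t,\omega_t}$ over the listed tuples. Their number and range are as claimed. A suitable choice of signs shows that every listed tuple satisfies
$$\sum_{t\in J}|\Delta f_{t,\omega_t}|\le2\tau.\tag{5}$$

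For $\omega\in\Omega_t$, define
$$U_t(\omega):=\{\omega':|\Delta f_{t,\omega'}|\ge|\Delta f_{t,\omega}|\},\qquad c_t(\omega):=-\log\nu_t(U_t(\omega)).$$
Consider an arbitrary tuple $(\omega_t)_{t\le T}$, and call $c_t(\omega_t)$ the cost of index $t$. Suppose that a subset $I$ of a chunk has total cost at most $\Lambda$. Then some listed tuple has its $t$-th entry in $U_t(\omega_t)$ for every $t\in I$. By (5), $\sum_{t\in I}|\Delta f_{t,\omega_t}|\le2\tau$.

An index of cost greater than $\Lambda$ contributes at most $2\tau$, by its individual query. Pack the other indices of each chunk, in order, into maximal groups of cost at most $\Lambda$. Two consecutive groups have combined cost greater than $\Lambda$. Consequently,
$$\sum_t|\Delta f_{t,\omega_t}|\le2\tau\Big(2g+\frac2\Lambda\sum_tc_t(\omega_t)\Big).\tag{6}$$

We next show that $\nu_t(c_t\ge z)\le e^{-z}$. If this event is nonempty, take its member $\omega$ with the least $|\Delta f_{t,\omega}|$. The event is contained in $U_t(\omega)$, which has measure at most $e^{-z}$.

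It follows that $\mathbb E_{\nu_t}e^{c_t/2}\le2$. The variational inequality $\mathbb E_\pi F\le\mathrm{KL}(\pi\|\nu)+\log\mathbb E_\nu e^F$ gives
$$\mathbb E_{\pi_t}c_t\le2\,\mathrm{KL}(\pi_t\|\nu_t)+2\log2.$$
Average (6) over $\bigotimes_t\pi_t$, and use $T\le2m$ and $\Lambda\ge m/g$. ∎

## Appendix C. Symmetric norms

**Proof of Lemma 4.** A profile is determined by a nonincreasing sequence of length $\Lambda$ with $\Lambda+1$ possible values. There are at most $\binom{2\Lambda}{\Lambda}\le4^\Lambda$ such sequences.

For an integer $j\ge1$, the vector $(z^*_{\lceil i/j\rceil})_{i\le d}$ is a sum of $j$ vectors, each dominated by a rearrangement of $|z|$. In any symmetric norm, its norm is therefore at most $j$ times that of $z$.

Since $\operatorname{st}(a(x))_i\le x^*_{\lceil i/2\rceil}$, we obtain $\|\operatorname{st}(a(x))\|\le2$. Pairing this vector with $\operatorname{st}(b)$ proves (1).

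The dual norm is symmetric and has $\|e_1\|_*=1$. If $\|y\|_*\le1$, let $b_k$ be the smallest permitted value that is at least $a_{g\lfloor k/g\rfloor}(y)$. Then $a_k(y)\le b_k$, and
$$\operatorname{st}(b)_i\le2^gy^*_{\lceil i/2^g\rceil}+2^{-m}.$$
Hence $\|\operatorname{st}(b)\|_*\le4^g+1$. ∎

The next lemma spreads rearranged copies of one vector to obtain a lower bound on $S_n$.

**Lemma C1 (Spreading).** Let $G_j\times K_j$ be nonempty rectangles contained in the band. Suppose that the sets $G_j$ are pairwise disjoint and that the sets $K_j$ are pairwise disjoint. Then every $x\in B$ and every profile satisfy
$$\sum_jX(G_j)Y(K_j)\lesssim\sqrt n\,S_n.$$

*Proof.* For $k\in K_j$, put $p_k:=2^kb_k^2/Y(K_j)^2$. These weights sum to one on $K_j$. Call $k$ *heavy* if $p_k\ge2^{k-\max K_j-2}$. By a geometric sum, the heavy indices of $K_j$ have total weight at least $1/2$.

For $l\in G_j$ and heavy $k\in K_j$, the inequality $\max K_j\le l+W$ gives $np_k2^{l-k}\ge1/4$. Hence
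$$c_{lk}:=\lceil np_k2^{l-k}\rceil\le4np_k2^{l-k}.$$

Form a bipartite multigraph between two copies of $\{1,\dots,d\}$, each divided into the position blocks of Definition 4. For every $j$, every $l\in G_j$ and every heavy $k\in K_j$, give each right vertex of block $k$ exactly $c_{lk}$ edges to left block $l$.

Left block $l$ receives $\sum_k2^kc_{lk}\le4n2^l$ edges. Distribute them evenly, so that each left degree is at most $4n$. Each right degree is at most $4n\sum_{l\le k}2^{l-k}\le8n$. By König's edge-coloring theorem, the edges split into $8n$ matchings.

Each matching defines a vector $z_t$ that carries $a_l(x)$ at every right vertex matched to left block $l$, and zero elsewhere. This vector is dominated by a rearrangement of $\operatorname{st}(a(x))$, so $\|z_t\|\le2$.

Let $Z:=(\sum_{t\le8n}z_t^2)^{1/2}$. Splitting the vectors into eight batches gives $\|Z\|\le16nS_n$. On the other hand, a position $i$ in a heavy block $k\in K_j$ satisfies
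$$Z_i^2\ge\sum_{l\in G_j}np_k2^{l-k}a_l(x)^2=nb_k^2\,\frac{X(G_j)^2}{Y(K_j)^2}.$$
Therefore
$$\frac{\sqrt n}2\sum_jX(G_j)Y(K_j)\le\langle Z,\operatorname{st}(b)\rangle\le16(4^g+1)\,nS_n.\qquad∎$$

**Proof of Lemma 5.** Apply Lemma C1 to the singleton rectangles $\{l\}\times\{l+W\}$. Since
$$X(\{l\})Y(\{l+W\})=\sqrt n\,2^la_l(x)b_{l+W},$$
this proves (3).

For (2), divide the block indices into windows $E_i:=\{l:iW\le l<(i+1)W\}$. For $l\in E_i$ and $c\in\{0,1\}$, put
$$I_l^c:=[l,l+W]\cap E_{i+c}.$$
The sets $I_l^0$ and $I_l^1$ partition row $l$ of the band. For fixed $(i,c)$, the sets $I_l^c$ form a chain under inclusion.

For integers $t$, define
$$G_{i,c,t}:=\{l\in E_i:2^t\le Y(I_l^c)^2<2^{t+1}\},\qquad K_{i,c,t}:=\bigcup_{l\in G_{i,c,t}}I_l^c,$$
and discard the empty groups. The rectangles $G_{i,c,t}\times K_{i,c,t}$ cover the band. Each $l$ lies in at most one group for each $c$, and the two corresponding column sets lie in different windows. The rectangles are therefore disjoint, and there are at most $2m$ of them. By the chain property, $Y(K_{i,c,t})^2<2^{t+1}$.

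Now shrink the column sets to
$$K^-_{i,c,t}:=\Big(\bigcap_{l\in G_{i,c,t}}I_l^c\Big)\setminus\bigcup_{t'\le t-2}K_{i,c,t'}.$$
The intersection is a member of the chain with $Y^2\ge2^t$. The removed union is empty or is a member of the chain with $Y^2<2^{t-1}$. Thus
$$Y(K^-_{i,c,t})^2\ge2^{t-1}\ge\tfrac14Y(K_{i,c,t})^2.$$

Each rectangle $G_{i,c,t}\times K^-_{i,c,t}$ lies inside the band. Once $c$ and the parity of $t$ are fixed, the row sets are pairwise disjoint, and so are the shrunken column sets. Four applications of Lemma C1 prove (2). ∎

## Appendix D. An upper bound for unconditional norms

**Proof of Lemma 6.** Put $V:=(\sum_jZ_j^2)^{1/2}$ and $\theta:=\inf\{t\ge0:G(t)\le1/n\}$. First,
$$\mathbb EV\ge\mathbb E\max_jZ_j=\int_0^\infty\big(1-(1-G(t))^n\big)\,dt\ge(1-e^{-1})\,n\int_\theta^\infty G(t)\,dt.\tag{7}$$
This proves the lemma if $\theta=0$.

Otherwise, put $Z':=\min\{Z,\theta\}$ and $\mu:=n\,\mathbb E(Z')^2$. The decreasing quantile function $Q$ of $Z'$ equals $\theta$ on $(0,1/n)$, so $\mu\ge\theta^2$.

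Let $\varphi(z):=\sqrt n$ on $(0,1/n)$ and $\varphi(z):=1/(2\sqrt z)$ on $[1/n,1)$. Then $\int_0^1\varphi^2=1+\frac14\log n$. Fubini's theorem and Cauchy–Schwarz give
$$\int_0^\theta\sqrt{G(t)}\,dt=\int_0^1\frac{Q(z)}{2\sqrt z}\,dz=\int_0^1Q\varphi\le\sqrt{(1+\log n)\,\mu/n}.$$
Hence $\int_0^\theta\psi(G(t))\,dt\le\sqrt\mu/n$.

Let $V':=(\sum_j\min\{Z_j,\theta\}^2)^{1/2}$. Then $\mathbb E(V')^2=\mu$ and $\mathbb E(V')^4\le\mu^2+\theta^2\mu\le2\mu^2$. Hölder's inequality yields
$$\mathbb EV\ge\mathbb EV'\ge\frac{\mu^{3/2}}{(2\mu^2)^{1/2}}=\sqrt{\mu/2}.$$
Together with (7), this bounds the full integral by $\big(\sqrt2+(1-e^{-1})^{-1}\big)\mathbb EV/n\le3\,\mathbb EV/n$. ∎

## Appendix E. Separation between symmetric and unconditional norms

**Proof of Lemma 7.** Let $Z:=\sum_t\epsilon_tx_t$ with $x_t\in B$, and put
$$F_h:=\max\{\|Z_h\|_2,\ \|Z_h\|_1/\|u\|_1\}.$$
Since $\|u\|_1\le\sqrt s$, we have $F_h\le\sqrt s\,\|Z_h\|_2/\|u\|_1$. Each $(x_t)_h$ has Euclidean norm at most one, so $\mathbb EF_h\le\sqrt{sn}/\|u\|_1$.

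Changing one sign changes $F_h$ by at most $2$. By bounded differences, $F_h-\mathbb EF_h$ is sub-Gaussian with variance proxy $n$. There are $N^k$ polynomials, so
$$\mathbb E\max_hF_h\le\frac{\sqrt{sn}}{\|u\|_1}+\sqrt{2nk\log N}.$$
Lemma 1 completes the proof. ∎

**Proof of Theorem 3.** Both parts use the same family of distributions.

*The distributions.* Under $P_0$, let
$$x_{j,i}:=u_{j+J}\,\epsilon_{j,i},$$
where $J$ is a uniform cyclic shift of $[s]$ and the $\epsilon_{j,i}$ are independent uniform signs. Then $\|x\|_{(u)}=1$ and $\mathbb E_0x=0$. The functions $\sqrt s\,x_{j,i}$ are orthonormal.

For $0<\gamma\le1/\|u\|_1$, let $P_h$ have the nonnegative density
$$1+\gamma\sum_jx_{j,h(j)}$$
with respect to $P_0$. Its mean $\mu_h$ equals $\gamma/s$ on the graph of $h$ and zero elsewhere. Thus
$$\|\mu_h\|_{(u)}\ge\sigma:=\gamma/\|u\|_1.$$

*One query.* For a query $\phi$, put $c_{j,i}:=\mathbb E_0[\phi\,x_{j,i}]$. Suppose that, for some $\eta$,
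$$\max_{j,i}|c_{j,i}|\le\eta,\qquad\#\{(j,i):|c_{j,i}|>\eta/s\}\le s^3.\tag{8}$$
The values of a uniform $h$ are $k$-wise independent. Its graph therefore contains at least $k$ of the coordinates counted in (8) with probability at most $(s^3/N)^k\le s^{-3k}$. Outside this event,
$$|\mathbb E_h\phi-\mathbb E_0\phi|=\gamma\Big|\sum_jc_{j,h(j)}\Big|\le\gamma k\eta.\tag{9}$$

In each part, we verify (8) and choose $\gamma$ so that (9) makes $\mathbb E_0\phi$ a valid answer under $P_h$. We first show why this suffices.

*Many queries.* Let the oracle return $\mathbb E_0\phi$ whenever that answer is valid. Fix the algorithm's coins, and let $z$ be its output when it receives the exact $P_0$-expectations. For a uniform $h$, the same transcript occurs under $P_h$, except with probability at most
$$d^\alpha s^{-3k}\le(2/s^2)^\alpha\le1/8.$$
Suppose that the algorithm achieves an error smaller than $\sigma/2$. Over its coins and $h$, the event $\|z\|_{(u)}<\sigma/2$ has probability at least $2/3$. The event $\|z-\mu_h\|_{(u)}<\sigma/2$ has probability at least $2/3-1/8$. These events are disjoint, which is a contradiction.

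*Part 1.* Let $\phi$ take values in $[0,1]$, and put $p:=\mathbb E_0\phi$. Replacing $\phi$ by $1-\phi$ if necessary, assume that $p\le1/2$. The case $p=0$ is trivial.

Conditioning on the shift gives $|c_{j,i}|\le s^{-1}\sum_lq_lu_l$ for some numbers $q_l\in[0,1]$ with $\sum_lq_l=ps$. Since $u$ is decreasing, this sum is largest when the weight sits on the first coordinates. The harmonic partial-sum estimate [12, Lemma B2], in integral form, now gives
$$|c_{j,i}|\le\frac1s\int_0^{ps}\frac{dt}{\sqrt{tH_s}}=2\sqrt{\frac p{sH_s}}=:\eta.$$
Bessel's inequality gives $\sum_{j,i}c_{j,i}^2\le p/s$. Hence at most $s^2H_s/4\le s^3$ coefficients exceed $\eta/s$ in modulus, which proves (8).

Choose
$$\gamma:=\frac1{4k}\sqrt{\frac{sH_s}{n'}}.$$
Since $\sqrt{s/H_s}\le\|u\|_1\le2\sqrt{s/H_s}$, we have $\gamma\|u\|_1\le s/(2k\sqrt{n'})\le1$.

Write $p_h:=\mathbb E_h\phi$ and $D:=|p_h-p|$. Whenever (9) holds,
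$$D^2\le\frac p{4n'}\le\frac{p(1-p)}{2n'}\le\frac{p_h(1-p_h)+D}{2n'}.$$
It follows that $D\le\max\{1/n',\sqrt{p_h(1-p_h)/n'}\}$, so $p$ is a valid answer under $P_h$.

Finally, $\sigma\ge H_s/(8k\sqrt{n'})$ and $H_s=\Theta(\log n)$, whereas Lemma 7 gives $M_n=O(\sqrt{k\log n/n})$. Therefore
$$\sigma/M_n=\Omega_\alpha\big(\sqrt{n\log n/n'}\big).$$

*Part 2.* Let $u=e_1$ and $|\phi|\le1$. Then $|c_{j,i}|\le1/s=:\eta$, and Bessel's inequality gives $\sum_{j,i}c_{j,i}^2\le1/s$. Thus (8) holds.

Choose $\gamma:=s/(k\sqrt n)\le1$. The right side of (9) equals $n^{-1/2}$, so $\mathbb E_0\phi$ is a valid answer. Here $\sigma=\gamma\ge1/(2k)$, while Lemma 7 gives $M_n=O_\alpha(n^{-1/4})$. This proves the second part. ∎
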